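# Ordinal and Continuous Classifiers as Dilations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obradović and Ziegler (2024) show that a binary classifier validated against an imperfect reference can be a *dilation*, in which case the evidence cannot distinguish it from a signal independent of the truth. Many classifiers, references and conditions are binary only because cutoffs have been imposed. We determine what the underlying scores reveal. Under monotone likelihood ratios, and with no restriction on the dependence between errors, a score can be independent of the truth if and only if every dichotomized study permits independence. This holds for arbitrary real-valued variables and any chain of references. Moreover, if $\delta$ is the largest violation of an explicit family of cutoff inequalities, the greatest value the score guarantees in any decision problem with payoffs in $[0,1]$ lies between $\delta$ and $64\,\delta\log_2(1/\delta)$. The logarithm is necessary. The characterization follows from a solution of the classical compatibility problem for cycles of bivariate distributions in which one distribution is reverse regular and the others are totally positive.

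Keywords: Ambiguity, partial identification, dilation, total positivity, marginal problem.
JEL Classification: C14, C38, D81, D83.

## 1 Introduction

A new measurement usually earns its credibility by agreeing with an older one. When the older measurement is imperfect, the agreement may come entirely from shared errors. Obradović and Ziegler (2024) characterize when this cannot be ruled out for a binary test, and connect it to the phenomenon of dilation studied by Seidenfeld and Wasserman (1993). They suggest that a regulator may wish to reject such a test as uninformative.

In this paper, we ask when that verdict is justified for the measurement itself. Consider a clinician whose imaging score has been compared with a laboratory assay, which is in turn a noisy measure of disease severity. A binary analysis requires three cutoffs. Even if every choice of cutoffs produces a dilation, each choice may need a different explanation in terms of shared errors, and these explanations may contradict each other. The score would then be demonstrably useful, although no dichotomized study shows it.

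We prove that this cannot happen under monotone likelihood ratios. Write $t$ for the score, $r$ for the reference and $y$ for the truth. A joint distribution that matches the evidence and makes $t$ independent of $y$ exists if and only if

$$P(t\le a)\,P(y>b)\ \le\ P(t\le a,\ r>c)+P(r\le c,\ y>b)\qquad\text{for all }a,b,c. \tag{1}$$

For fixed cutoffs, this is the condition for a binary dilation.

Our second result shows that the conclusion is stable. The largest violation of (1) determines, up to a logarithmic factor, the most that any decision maker can be sure to gain from the score. The bound does not depend on the number of actions, the number of values of the variables, or the number of references separating the score from the truth.

Subsection 1.1 discusses earlier work. Section 2 contains the setting, the two main theorems and examples. Section 3 gives finite-sample inference. Section 4 applies the characterization to two other problems, and Section 5 discusses extensions and policy. Proofs are in the appendix.

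### 1.1 Related Literature

Obradović (2024) derives the identified set for the performance of a binary test, and Obradović and Ziegler (2024) use it to characterize dilation. Obradović and Ziegler (2026) add a maximin treatment problem and a finite-sample test. Their analysis also concerns binary variables, which they note are often obtained by thresholding.

Mathematically, we ask whether given bivariate distributions are marginals of one joint distribution. This question goes back at least to Bass (1955) and Dall'Aglio (1959); see Joe (1997, Chapter 3) and Durante et al. (2007). Necessity of our inequalities is classical. No comparably simple criterion can be expected in general, because three-way tables with given two-way margins can represent every rational polytope (De Loera and Onn, 2006).

Explicit solutions are known for cycles of binary variables (Fine, 1982; Araújo et al., 2013) and of Gaussian variables (Barrett et al., 1993). The closest results concern three variables of which one is binary (Kellerer, 1961; Gutmann et al., 1991; Berrett and Samworth, 2023). In economics, this case characterizes pairs of independent signals about a binary state (He et al., 2026; Yang and Yang, 2025). Our theorem requires neither a binary variable nor a parametric family. To our knowledge, both it and the bound on the value of information are new.

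The proofs borrow three tools. The first is the variational view of iterative proportional fitting (Csiszár, 1975). The second is the composition formula for totally positive kernels (Karlin, 1968). The third is a greedy property of the Demazure product of permutations (Tiskin, 2015; Pflueger, 2022, Theorem B), a product extended to copulas by Defant (2025). We include a proof of the version we need. Our complementary slackness condition is related in spirit to those for totally positive maximum likelihood estimation in Lauritzen et al. (2021).

## 2 Identification of an Uninformative Classifier

### 2.1 The Identified Set

Let $x_0,\dots,x_k$ be real-valued characteristics of a population, with $k\ge2$. The *index test* is $t=x_0$, the truth is $y=x_k$, and the other variables are *reference tests*. The leading case is $k=2$, where we write $r=x_1$. Longer chains arise when the reference was itself validated against a predecessor. We call the distribution $P_i$ of $(x_{i-1},x_i)$ the $i$th *link*.

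**Assumption 1.** *(Known Links) The links $P_1,\dots,P_k$ are known, and consecutive links agree on the distribution of their shared variable.*

Let $p_i$ be the distribution of $x_i$. The *identified set* $\Theta$ consists of the $(t,y)$-marginals of all joint distributions with the given links. It is nonempty, since the links can be joined into a Markov chain. Let $\Pi=p_0\otimes p_k$ be the distribution under which $t$ and $y$ are independent.

A distribution $P$ on $\mathbb R^2$ is *totally positive of order two* (TP$_2$) if

$$P(I\times J)\,P(I'\times J')\ \ge\ P(I\times J')\,P(I'\times J)$$

for all intervals with $I$ entirely below $I'$ and $J$ entirely below $J'$. It is *reverse regular* (RR$_2$) if the opposite inequality always holds. Product distributions have both properties.

**Assumption 2.** *(Monotone Likelihood Ratios) Every link is TP$_2$.*

Assumption 2 holds for normal links with nonnegative correlation and for measurements with independent additive log-concave noise. It is preserved when values are grouped into ordered categories. For binary variables it is only a choice of labels. It concerns the known links alone, and imposes nothing on how the errors of different tests depend on each other.

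For a distribution $H$ on $\mathbb R^2$, define the *miss probability*

$$d_H(a,b):=H\big((-\infty,a]\times(b,\infty)\big).$$

Fix cutoffs $c_0=a,c_1,\dots,c_k=b$. If $t\le a$ and $y>b$, then $x_{i-1}\le c_{i-1}$ and $x_i>c_i$ for some $i$. Hence every $H\in\Theta$ satisfies

$$d_H(a,b)\ \le\ B(a,b):=\inf_{c_1,\dots,c_{k-1}}\ \sum_{i=1}^k d_{P_i}(c_{i-1},c_i). \tag{2}$$

The *cutoff margin* measures how badly independence violates this bound:

$$\delta:=\sup_{a,b}\ \big[d_\Pi(a,b)-B(a,b)\big].$$

Letting $a\to-\infty$ shows that $\delta\ge0$. The lower Fréchet bound on $d_H$ and (2) show that $\delta\le1/4$. For $k=2$, the condition $\delta=0$ is (1).

### 2.2 Decisions and Dilations

A *decision problem* consists of a finite set of actions $Z$ and a measurable payoff $u:Z\times\mathbb R\to[0,1]$. A rule $\sigma$ assigns a possibly random action to each test result. The decision maker chooses a rule in advance and evaluates it at the worst distribution in $\Theta$.

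**Definition 1.** *The* guaranteed value *of the index test is*

$$V:=\sup_{Z,u}\ \Big\{\sup_\sigma\inf_{H\in\Theta}\mathbb E_H\,u(\sigma(t),y)-\max_{z\in Z}\mathbb E\,u(z,y)\Big\}.$$

Neither payoffs nor rules are required to be monotone.

When $t$, $r$ and $y$ are binary, each $H\in\Theta$ gives error rates with which to update a pre-test probability $\pi$. The test is a *dilation* if, for every $\pi\in(0,1)$ and either result, the resulting set of post-test probabilities contains $\pi$ and some other value.

We use Theorem 1 of Obradović and Ziegler (2024). Let the reference have sensitivity $s_1$ and specificity $s_0$. Suppose that $s_0+s_1>1$, that $0<P(y=1)<1$, and that all four values of $(t,r)$ have positive probability. Then $t$ is a dilation if and only if $(s_0,s_1)\ne(1,1)$ and $\Pi\in\Theta$.

For general variables and $k=2$, a *dichotomized study* replaces $(t,r,y)$ by indicators $\mathbf 1\{t>a\}$, $\mathbf 1\{r>c\}$ and $\mathbf 1\{y>b\}$, none almost surely constant. It retains only the two resulting $2\times2$ tables. We call it *regular* if both tables have positive entries and $s_0+s_1>1$.

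### 2.3 Characterizing Uninformative Classifiers

Our first main result shows that (2) is the only obstacle to independence, and to every other reverse regular relationship between the test and the truth.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $G$ be an RR$_2$ distribution with marginals $p_0$ and $p_k$. Then $G\in\Theta$ if and only if $d_G\le B$. In particular, $\Pi\in\Theta$ if and only if $\delta=0$.*

To see why the signs matter, arrange the links and $G$ in a cycle, and try to fit them by a product of one factor per edge. Give each factor the same direction of dependence as its target. Exactly one edge has negative dependence. The dependence transmitted around the rest of the cycle therefore always opposes that of the edge being fitted, so refitting that edge preserves its sign. This confines the dual variables to supermodular functions, whose expectations are controlled by cutoff probabilities.

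Our second main result covers all values of $\delta$. Let $\mathrm{TV}(H,\Pi)=\sup_A|H(A)-\Pi(A)|$, and read $\delta\log_2(1/\delta)$ as zero at $\delta=0$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\delta\ \le\ V\ \le\ \inf_{H\in\Theta}\mathrm{TV}(H,\Pi)\ \le\ 64\,\delta\log_2(1/\delta).$$

*The lower bound requires only two actions and cutoff rules. The order of the upper bound is optimal: there are finite examples with $k=2$ and arbitrarily small $\delta>0$ in which $V\ge\frac1{90}\,\delta\log_2(1/\delta)$.*

**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent:*

1. *$V=0$;*
2. *$\Pi\in\Theta$;*
3. *$\delta=0$.*

*If $k=2$ and every dichotomized study is regular, they are also equivalent to:*

4. *the index test is a dilation in every dichotomized study.*

**Remark 1.** Suppose that $k=2$, the variables are finite and $\delta=0$. In the joint distribution we construct, $(t,r)$ is TP$_2$ given $y$, and $(r,y)$ is TP$_2$ given $t$. The reference thus responds positively both to the disease and to an unrelated characteristic measured by the index test. Assuming that the tests are positively dependent given the truth does not exclude this explanation.

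### 2.4 Numerical Examples

**Stochastic monotonicity is not enough.** Consider the following links, with all entries divided by 28.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $t=1$ | 4 | 4 | 2 | 0 |
| $t=2$ | 1 | 0 | 2 | 0 |
| $t=3$ | 2 | 3 | 3 | 7 |
| $y=1$ | 7 | 3 | 3 | 2 |
| $y=2$ | 0 | 2 | 0 | 1 |
| $y=3$ | 0 | 2 | 4 | 4 |

In each link, each variable increases with the other in the sense of first-order stochastic dominance. At $(a,b)=(1,1),(1,2),(2,1),(2,2)$, the values of $784B$ are $168,112,224,168$. Those of $784d_\Pi$ are $130,100,169,130$. Thus $\delta=0$.

However, $t=2$ forces $r$ to be odd and $y=2$ forces it to be even. Observing $t=2$ rules out $y=2$, so $\Pi\notin\Theta$ and $V>0$. Both theorems therefore fail if Assumption 2 is weakened to stochastic monotonicity in both directions.

**A chain of references.** Let the links be standard bivariate normal with correlations $\cos\gamma_i$, where $\gamma_i\in[0,\pi/2]$ and $\gamma:=\sum_i\gamma_i\le\pi$. Then

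$$\delta=\max\Big\{\frac14-\frac{\gamma}{2\pi},\ 0\Big\}.$$

The lower bound follows from $d_{P_i}(0,0)=\gamma_i/(2\pi)$. For the upper bound, project a planar standard normal vector onto directions separated by the successive angles $\gamma_i$. This gives a normal $H\in\Theta$ with correlation $\cos\gamma$. If $\cos\gamma\ge0$, then $d_\Pi-d_H$ is largest at the origin, and otherwise it is nonpositive.

Five links with correlation $0.95$ already give $V=0$. Joining the same links into a Markov chain would suggest a correlation of about $0.77$ with the truth.

## 3 Estimation and Inference

Theorem 2 reduces inference about all decision problems to inference about distribution functions. Let $k=2$, and let $\hat P$ be the empirical distribution of $n$ independent draws from $P_1$. Suppose that $P_2$ is only known to lie in a set $\mathcal S$, which may have any shape. For $S\in\mathcal S$ and $\alpha\in(0,1)$, put

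$$\hat\delta(S):=\sup_{a,b,c}\big[\hat P(t\le a)S(y>b)-\hat P(t\le a,r>c)-S(r\le c,y>b)\big],$$

$$\eta_n:=\sqrt{\frac{\log(4n^2/\alpha)}{2n}}+\frac2n .$$

Let $\mathcal S_n$ contain those $S\in\mathcal S$ with $\sup_c|S(r\le c)-\hat P(r\le c)|\le\eta_n$. Define

$$\delta_L:=\inf_{S\in\mathcal S_n}\hat\delta(S)-\eta_n,\qquad \delta_U:=\min\Big\{\frac14,\ \sup_{S\in\mathcal S_n}\hat\delta(S)+\eta_n\Big\}.$$

**Proposition 1.** *Let Assumption 2 hold and let $P_2\in\mathcal S$. For every $n$, with probability at least $1-\alpha$, we have $P_2\in\mathcal S_n$, $\delta_L\le\delta\le\delta_U$, and*

$$\delta_L\ \le\ V\ \le\ 64\,\delta_U\log_2(1/\delta_U).$$

Rejecting $V=0$ when $\delta_L>0$ is therefore a test of level $\alpha$ at every sample size. The upper bound allows a sufficiently large study to establish that a classifier is nearly worthless, which a failure to reject cannot do. We have not optimized the constants.

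## 4 Applications

### 4.1 Compatibility of three bivariate distributions

Reversing the order of the middle variable puts Theorem 1 in a symmetric form.

**Corollary 2.** *Let $F_{12},F_{13},F_{23}$ be distribution functions of RR$_2$ distributions with common univariate marginals $F_1,F_2,F_3$. They are the marginals of a trivariate distribution if and only if, for all $a,b,c$,*

$$1-F_1(a)-F_2(b)-F_3(c)+F_{12}(a,b)+F_{13}(a,c)+F_{23}(b,c)\ \ge\ 0 .$$

The left side would be the probability that all three variables fall on the same side of their cutoffs. This classical necessary condition is thus sufficient throughout the reverse regular class.

### 4.2 Independent signals about a state with many values

He et al. (2026) study signals that are informative about a state but independent of each other. Their explicit characterization through conjugate distributions concerns two signals and a binary state. Letting the state take the role of the reference gives a characterization for any real-valued state.

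**Corollary 3.** *Let two signals $\xi_1,\xi_2$ have given TP$_2$ joint distributions with a state $\omega$, under a common prior. They can be realized as independent random variables if and only if, for all $a,b,c$,*

$$P(\xi_1\le a)P(\xi_2>b)\ \le\ P(\xi_1\le a,\ \omega>c)+P(\omega\le c,\ \xi_2>b).$$

For a binary state, every signal is TP$_2$ once it is labeled by its posterior. Corollary 3 therefore includes all pairs of signals about a binary state.

## 5 Extensions and Discussion

### 5.1 Sharp bounds and guaranteed information

The same method shows that $B$ is sharp and determines exactly how much information the test must carry. Let $\mathcal I(H):=\mathrm{KL}(H\Vert\Pi)$ denote mutual information.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

1. *Some $H\in\Theta$ satisfies $d_H=B$ at all cutoffs simultaneously.*
2. *The minimum of $\mathcal I$ over $\Theta$ equals its minimum over all distributions $H$ with marginals $p_0,p_k$ and $d_H\le B$.*

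For $k=2$, the first statement also follows from the conditional Fréchet bounds of Dall'Aglio (1959). For finite variables, the second reduces the calculation to a convex program over a single two-way table, however long the chain is.

### 5.2 Policy implications

A dilation at one choice of cutoffs is a finding about that choice, and other cutoffs may establish that the measurement is useful. Under monotone likelihood ratios, a regulator who has examined all cutoffs has examined enough. If none excludes independence, no use of the score has a guaranteed benefit. If the cutoff margin is sufficiently small, no use has a large one. Approval must then rest on further evidence, such as a better reference or credible restrictions on shared errors.

## A Proofs for Section 2

Until Subsection A.4, each $x_i$ takes values in $\{1,\dots,m_i\}$, all with positive probability. Its cutoffs range over $\{0,\dots,m_i\}$. Let $X$ be the product of the sets of values.

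A nonnegative matrix is TP$_2$ if all its $2\times2$ minors are nonnegative, and RR$_2$ if they are all nonpositive. By the Cauchy–Binet formula, a product of TP$_2$ matrices is TP$_2$. A product of one RR$_2$ matrix with TP$_2$ matrices is RR$_2$.

For a matrix $\phi$, put

$$\Delta\phi(a,b):=\phi(a,b)+\phi(a+1,b+1)-\phi(a,b+1)-\phi(a+1,b).$$

Call $\phi$ *supermodular* if $\Delta\phi\ge0$. Equivalently, the entrywise exponential $e^\phi$ is TP$_2$. If $H$ and $H'$ have the same marginals, then

$$\mathbb E_H\phi-\mathbb E_{H'}\phi=\sum_{a,b}\Delta\phi(a,b)\,\big[d_{H'}(a,b)-d_H(a,b)\big]. \tag{3}$$

Indeed, $\phi(x,x')+\sum_{a,b}\Delta\phi(a,b)\mathbf 1\{x\le a,x'>b\}$ has zero mixed differences. It is thus a function of $x$ plus a function of $x'$, and has the same expectation under $H$ and $H'$.

### A.1 Rearranging the links

**Lemma A1.** *Under Assumption 1, there is a distribution $Q$ on $X$ with univariate marginals $p_i$ whose links $Q_i$ satisfy $d_{Q_i}\le d_{P_i}$ and whose $(t,y)$-marginal $Q_0$ satisfies $d_{Q_0}=B$.*

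*Proof.* It suffices to obtain $d_{Q_0}\ge B$, since the reverse inequality follows from (2) applied to $Q$.

*Step 1: permutations.* For a permutation $v$ of $\{1,\dots,n\}$, let $N_v(a,b)=\#\{j\le a:v(j)>b\}$ for $0\le a,b\le n$. Write $(F\odot F')(a,b)=\min_c[F(a,c)+F'(c,b)]$. We claim that for any permutations $w,v$ there is a permutation $v'$ with

$$N_{v'}\le N_v,\qquad N_{v'w}\ge N_w\odot N_v. \tag{4}$$

We induct on the number of inversions of $v$. If $v$ is the identity, take $v'=v$ and use $c=b$.

Otherwise choose $m$ with $v^{-1}(m)>v^{-1}(m+1)$, and let $s$ exchange $m$ and $m+1$. Then $\bar v=sv$ has one inversion fewer. Define $TF(a,b)=F(a,b)$ for $b\ne m$, and

$$TF(a,m)=\min\{F(a,m-1),\ F(a,m+1)+1\}.$$

The operator $T$ is monotone, and $T(F\odot F')=F\odot TF'$.

For any permutation $z$, let $z^+$ be whichever of $z$ and $sz$ maps the smaller of $z^{-1}(m),z^{-1}(m+1)$ to $m+1$. The difference $N_z(a,m-1)-N_z(a,m+1)$ counts how many of these two indices are at most $a$. Consequently $N_{z^+}=TN_z$, and both $N_z$ and $N_{sz}$ are at most $TN_z$. In particular, $N_v=TN_{\bar v}$.

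Let $\bar v'$ satisfy (4) for $w,\bar v$. Choose $v'\in\{\bar v',s\bar v'\}$ with $v'w=(\bar v'w)^+$. Then

$$N_{v'}\le TN_{\bar v'}\le TN_{\bar v}=N_v,\qquad N_{v'w}=TN_{\bar v'w}\ge T(N_w\odot N_{\bar v})=N_w\odot N_v .$$

*Step 2: rational links.* Suppose all link probabilities are multiples of $1/n$. For each $i$, partition $\{1,\dots,n\}$ into consecutive blocks of sizes $np_i(1),\dots,np_i(m_i)$. Consider the permutations that send exactly $nP_i(x,x')$ elements of block $x$ of partition $i-1$ into block $x'$ of partition $i$, for all $x,x'$. Let $v_i$ be one with the most inversions.

Both $v_i$ and $v_i^{-1}$ decrease on their respective blocks, since otherwise an adjacent exchange would add an inversion. The increments of $N_{v_i}$ in its two arguments are $\mathbf 1\{v_i(a)>b\}$ and $-\mathbf 1\{v_i^{-1}(b)\le a\}$. Hence $N_{v_i}$ is concave in each argument between consecutive block endpoints.

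In the minimum defining $N_{v_1}\odot\dots\odot N_{v_k}$, we can therefore move the intermediate cutoffs to block endpoints, one at a time. At block endpoints $N_{v_i}$ equals $nd_{P_i}$, so there the product equals $nB$.

Set $w_1=v_1$ and $w_i=v_i'w_{i-1}$, where $v_i'$ is given by (4) for $w_{i-1},v_i$. Draw $j$ uniformly, and let $Q$ be the distribution of the blocks containing $j,w_1(j),\dots,w_k(j)$. By (4), it has the required properties.

*Step 3: general links.* Families of links with matching marginals form a rational polytope, in which rational points are dense. Since $B$ is continuous in the links, a convergent subsequence of the distributions from Step 2 completes the proof. $\square$

### A.2 Fitting the cycle

The distribution $Q$ generally has the wrong links. The next lemma uses it as a comparison to control a distribution with the right ones.

**Lemma A2.** *Let the links be strictly positive and TP$_2$. Let $G$ be a strictly positive RR$_2$ matrix of size $m_0\times m_k$, and let $\lambda>0$. There is a strictly positive $H\in\Theta$ such that $\ell=\log(H/G)$ satisfies*

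$$\Delta\ell\ \ge\ -\frac{\Delta\log G}{1+\lambda}\ \ge\ 0, \tag{5}$$

$$\sum_{a,b}\Delta\ell(a,b)\,\big[B(a,b)-d_H(a,b)\big]\ \le\ \frac{\log|X|}{\lambda}. \tag{6}$$

*Proof.* For matrices $f_1,\dots,f_k,g$, set

$$w(x)=\sum_{i=1}^kf_i(x_{i-1},x_i)-g(x_0,x_k),$$

$$\Phi=\sum_{x\in X}e^{w(x)}-\sum_{i=1}^k\mathbb E_{P_i}f_i+\lambda\sum_{t,y}G(t,y)\,e^{g(t,y)/\lambda}.$$

We minimize $\Phi$ over the cone on which $f_1,\dots,f_k,g$ are all supermodular.

*Step 1: a minimizer exists.* Let $\mu^\circ>0$ be the Markov chain with the given links, and let $H^\circ$ be its $(t,y)$-marginal. Then

$$\Phi=\sum_x\big(e^{w}-\mu^\circ w\big)+\sum_{t,y}\big(\lambda Ge^{g/\lambda}-H^\circ g\big).$$

This is a continuous function of $(w,g)$ that tends to infinity with $\|(w,g)\|$. The feasible pairs $(w,g)$ form a linear image of a polyhedral cone, which is closed. The minimum is therefore attained. Fix a minimizer.

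*Step 2: the constraints do not affect the first-order conditions.* As a function of $f_i$ alone, $\Phi$ is a constant plus $\sum(K_ie^{f_i}-P_if_i)$. Here $K_i(x_{i-1},x_i)$ is the sum of $e^{w-f_i}$ over the other coordinates. Its transpose is the matrix product

$$e^{f_{i+1}}\cdots e^{f_k}\,(e^{-g})^{\top}\,e^{f_1}\cdots e^{f_{i-1}} .$$

One factor is RR$_2$ and the others are TP$_2$, so $K_i$ is RR$_2$. The unique unconstrained minimizer in $f_i$ is $\log P_i-\log K_i$, which is supermodular. It is feasible, and so must equal $f_i$. Thus $K_ie^{f_i}=P_i$ entrywise for every $i$. In other words, $\mu=e^w$ is a probability distribution with the required links.

As a function of $g$ alone, $\Phi$ is a constant plus $\sum(K_0e^{-g}+\lambda Ge^{g/\lambda})$, where the matrix product $K_0=e^{f_1}\cdots e^{f_k}$ is TP$_2$. The unique unconstrained minimizer is $\frac{\lambda}{1+\lambda}\log(K_0/G)$. It is supermodular, and so must equal $g$.

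The $(t,y)$-marginal of $\mu$ is therefore $H=K_0e^{-g}=Ge^{g/\lambda}$. Hence $\ell=g/\lambda=\log(K_0/G)/(1+\lambda)$, which gives (5).

*Step 3: comparison with $Q$.* Since $\mu=e^w$ is a probability distribution, $w\le0$. Its entropy is at most $\log|X|$, so $\mathbb E_\mu w\ge-\log|X|$. With $Q$ from Lemma A1,

$$\log|X|\ \ge\ \mathbb E_Qw-\mathbb E_\mu w=\sum_{i=1}^k\big(\mathbb E_{Q_i}f_i-\mathbb E_{P_i}f_i\big)+\big(\mathbb E_Hg-\mathbb E_{Q_0}g\big).$$

By (3), each term of the sum is nonnegative, and the last bracket equals $\lambda\sum\Delta\ell\,(B-d_H)$. This proves (6). $\square$

The following lemma removes the need for strict positivity.

**Lemma A3.** *Every finite TP$_2$ distribution $P$ with positive marginals is the limit, as $\varepsilon\downarrow0$, of strictly positive TP$_2$ distributions $P^\varepsilon$ with the same marginals and $d_{P^\varepsilon}\ge d_P$. The same holds for RR$_2$ distributions, with $d_{P^\varepsilon}\le d_P$.*

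*Proof.* Let $p$ be the second marginal, on $\{1,\dots,m\}$. For small $\varepsilon$, let $W$ be the tridiagonal stochastic matrix with $W(x,x')=\varepsilon/p(x)$ when $|x-x'|=1$. Then $pW=p$. The subtracted term of a $2\times2$ minor of $W$ vanishes unless the minor is an adjacent principal one, and those minors tend to one. So $W$ is TP$_2$ for small $\varepsilon$.

The matrix $K=W^m$ is strictly positive and TP$_2$, preserves $p$, and tends to the identity. Put $P^\varepsilon=PK$. Only the comparison of miss probabilities remains.

Let $h(x)$ be the probability under $P$ that the first coordinate is at most $a$, given that the second is $x$. Then

$$d_{P^\varepsilon}(a,b)-d_P(a,b)=\sum_xh(x)\,p(x)\Big[\sum_{x'>b}K(x,x')-\mathbf 1\{x>b\}\Big].$$

The coefficients of $h(x)$ sum to zero. They are nonnegative for $x\le b$ and nonpositive for $x>b$. The claim follows because $h$ is nonincreasing in the TP$_2$ case and nondecreasing in the RR$_2$ case. $\square$

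**Proof of Theorem 1 for finite variables.** Necessity is (2). Suppose $d_G\le B$. Apply Lemma A3 to $G$ and to each link, and let $B^\varepsilon$ be the bound for the smoothed links. Then $d_{G^\varepsilon}\le d_G\le B\le B^\varepsilon$.

Apply Lemma A2 to the smoothed links and $G^\varepsilon$, with $\lambda=1/\varepsilon$, to obtain $H^\varepsilon$ and $\ell^\varepsilon$. By (3), (5) and (6),

$$\sum_{t,y}(H^\varepsilon-G^\varepsilon)\log\frac{H^\varepsilon}{G^\varepsilon}=\sum_{a,b}\Delta\ell^\varepsilon\,(d_{G^\varepsilon}-d_{H^\varepsilon})\ \le\ \varepsilon\log|X| .$$

The left side is at least $\sum(H^\varepsilon-G^\varepsilon)^2$, so $H^\varepsilon\to G$. A convergent subsequence of the corresponding joint distributions has a limit with links $P_i$ and $(t,y)$-marginal $G$. $\square$

For $k=2$, these joint distributions have the form $e^{f_1(t,r)+f_2(r,y)-g(t,y)}$. Their sections at fixed $y$ or fixed $t$ are TP$_2$, and remain so in the limit. This proves Remark 1.

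### A.3 The distance from independence

A *rectangle* $R$ is a choice of rows $i<i'$ and columns $j<j'$. It *covers* the cutoff pair $(a,b)$ if $i\le a<i'$ and $j\le b<j'$. Write $M_H(R)=H(i,j)H(i',j')-H(i,j')H(i',j)$ for its minor.

**Lemma A4.** *Under Assumptions 1 and 2, there is a TP$_2$ distribution $H^*\in\Theta$ such that every rectangle with $M_{H^*}(R)>0$ covers a pair at which $d_{H^*}=B$.*

*Proof.* Apply Lemma A2 to the smoothed links, with $G=\Pi$ and $\lambda=1/\varepsilon$. Since $\Delta\log H^\varepsilon=\Delta\ell^\varepsilon\ge0$, each $H^\varepsilon$ is TP$_2$. Along a subsequence the joint distributions converge, and $H^\varepsilon$ tends to a TP$_2$ distribution $H^*\in\Theta$.

Suppose $d_{H^*}<B$ at every pair covered by $R$. All terms in (6) are nonnegative, so $\Delta\ell^\varepsilon\to0$ at these pairs. Their sum is

$$\log\frac{H^\varepsilon(i,j)H^\varepsilon(i',j')}{H^\varepsilon(i,j')H^\varepsilon(i',j)}.$$

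The ratio therefore tends to one, and $M_{H^*}(R)=0$. $\square$

**Lemma A5.** *Let $H$ be TP$_2$ with marginals $p_0,p_k$, let $D=d_\Pi-d_H$, and let $0<\eta\le1/4$. Suppose every rectangle with $M_H(R)>0$ covers a pair at which $D\le\eta$. Then $\mathrm{TV}(H,\Pi)\le64\,\eta\log_2(1/\eta)$.*

*Proof.* Collapsing $H$ at the cutoffs $(a,b)$ gives a $2\times2$ table with determinant $D(a,b)$. Expanding this determinant yields

$$D(a,b)=\sum_{R\text{ covers }(a,b)}M_H(R). \tag{7}$$

*Step 1: $\mathrm{TV}(H,\Pi)\le8\max D$.* We have

$$H(i,j)-\Pi(i,j)=\sum_{i',j'}\big[H(i,j)H(i',j')-H(i,j')H(i',j)\big].$$

Each rectangle appears once for each of its four corners. Hence $\mathrm{TV}(H,\Pi)=\frac12\sum|H-\Pi|\le2\sum_RM_H(R)$.

Define the bilinear form $\tau(A,A')=\sum_{i'<i}\sum_{j,j'}\operatorname{sgn}(j-j')A(i,j)A'(i',j')$. Then $\tau(H,H)=\sum_RM_H(R)$ and $\tau(\Pi,\Pi)=0$. Therefore

$$\begin{aligned}\sum_RM_H(R)&=\tau(H,H-\Pi)+\tau(H-\Pi,\Pi)\\&=\sum_{i,j}H(i,j)\big[D(i-1,j-1)+D(i-1,j)\big]+\sum_{i,j}\Pi(i,j)\big[D(i,j)+D(i,j-1)\big]\\&\le4\max D .\end{aligned}$$

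*Step 2: strips.* Put $q_a=P(t\le a)$. For fixed $b$, the linear interpolation of $q_a\mapsto D(a,b)$ has slopes $H(y\le b\mid t=a)-P(y\le b)$. These are nonincreasing because $H$ is TP$_2$. The interpolation is thus concave, and it vanishes at $0$ and $1$. For $0<q_a<1$, it follows that

$$D(a',b)\le\max\Big\{\frac{q_{a'}}{q_a},\ \frac{1-q_{a'}}{1-q_a}\Big\}\,D(a,b). \tag{8}$$

Also, $D(a,b)\le\min\{q_a,1-q_a\}$ for every $a$.

Let $J=\lceil\log_2(1/\eta)\rceil-1$, so that $1\le J\le\log_2(1/\eta)$ and $2^{-J}\le2\eta$. The points $2^{-j}$ and $1-2^{-j}$, for $j=1,\dots,J$, divide $[0,1]$ into $2J$ closed intervals. A *strip* is the set of cutoffs $a$ for which $q_a$ lies in one of these intervals.

Call $(a,b)$ *small* if $D(a,b)\le\eta$. If $(a,b)$ is small and $a'$ is in the same strip as $a$, then $D(a',b)\le2\eta$. For the two outer strips this follows from $D\le2^{-J}$. For the others it follows from (8).

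*Step 3: covering.* Fix $(a_0,b_0)$. In each nonempty strip, let $a^*$ be the cutoff closest to $a_0$. Among the small pairs $(a,b)$ with $a$ in that strip, let $b^-$ be the largest $b\le b_0$ and $b^+$ the smallest $b\ge b_0$. Mark $(a^*,b^-)$ and $(a^*,b^+)$ when they exist. There are at most $4J$ marked pairs, and $D\le2\eta$ at each.

A rectangle with positive minor that covers $(a_0,b_0)$ also covers a small pair. It then covers every pair lying coordinatewise between these two, and one such pair is marked. By (7), $D(a_0,b_0)\le4J\cdot2\eta$. Combining this with Step 1 proves the lemma. $\square$

### A.4 General variables

Choose increasing finite sets $C_n\subset\mathbb R$ whose union $C$ is dense and contains no atom of any $p_i$. Let $\rho_n(x)$ be the smallest element of $C_n$ that is at least $x$, or $1+\max C_n$ if there is none. Then $\rho_n$ is nondecreasing and $\rho_n(x)\to x$.

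Apply $\rho_n$ to every variable, and index the rounded objects by $n$. Rounding preserves TP$_2$ and RR$_2$. Each rounded cutoff corresponds to an original cutoff in $C_n\cup\{\pm\infty\}$. It follows that $B_n\ge B$ on $C_n^2$, that $\delta_n\le\delta$, and that $d_G\le B$ implies $d_{G_n}\le B_n$.

Joint distributions with the rounded links form a tight family, because their univariate marginals converge weakly. Every weak limit has links $P_i$. Thus

$$\text{every sequence }H_n\in\Theta_n\text{ has a subsequence converging weakly to an element of }\Theta. \tag{9}$$

**Proof of Theorem 1.** Necessity is (2). If $d_G\le B$, the finite case gives $G_n\in\Theta_n$. Since $G_n\to G$ weakly, (9) gives $G\in\Theta$. $\square$

**Proof of Theorem 2.** *Lower bound.* Fix $a,b$ and put $\pi=P(y>b)$. Let treatment pay $\mathbf 1\{y>b\}$ and let no treatment pay $\pi$. Without the test, each action yields $\pi$. Treating exactly when $t>a$ yields, under any $H\in\Theta$,

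$$\pi+d_\Pi(a,b)-d_H(a,b)\ \ge\ \pi+d_\Pi(a,b)-B(a,b).$$

Hence $V\ge\delta$.

*Upper bounds.* Under $\Pi$, no rule improves on the best constant action. Replacing $\Pi$ by $H$ changes the expected payoff of a rule by at most $\mathrm{TV}(H,\Pi)$. This gives the middle inequality.

If $\delta=0$, the last inequality is Theorem 1. Otherwise, take $H_n^*\in\Theta_n$ from Lemma A4. Wherever $d_{H_n^*}=B_n$, we have $d_{\Pi_n}-d_{H_n^*}\le\delta$. Lemma A5 gives $\mathrm{TV}(H_n^*,\Pi_n)\le64\,\delta\log_2(1/\delta)$. Total variation is jointly lower semicontinuous under weak convergence, so (9) gives the claim.

*Optimality.* Fix $L\ge1$ and let $r$ be uniform on $\{0,\dots,L\}$. Given $r$, let $P(y=j\mid r)$ be proportional to $3^{-j}$ on $\{0,\dots,r\}$. Let $P(x=i\mid r)$ be proportional to $3^{-i}$ on $\{0,\dots,L-r\}$, and put $t=-x$. Up to positive row and column factors, the links are $\mathbf 1\{r\le L+t\}$ and $\mathbf 1\{y\le r\}$. Both are TP$_2$.

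For $j\le r$ we have

$$\tfrac23\,3^{-j}\ \le\ P(y=j\mid r)\ \le\ P(y\ge j\mid r)\ \le\ 3^{-j},$$

and the same bounds hold for $x$ at values $i\le L-r$. The nontrivial miss events are $\{x\ge i,y\ge j\}$ with $1\le i,j\le L$. If $i+j>L$, their probability under $\Pi$ is at most $3^{-L-1}$.

If $i+j\le L$, put $m=L+1-i-j\ge1$ and assume by symmetry that $i\le j$. Whatever the reference cutoff, each of the $m$ values $r\in\{j,\dots,L-i\}$ contributes at least $\frac23 3^{-j}/(L+1)$ to the sum in (2). So at these cutoffs

$$B\ \ge\ \frac23\,3^{-j}\frac{m}{L+1}\ \ge\ 3^{-i-j}\frac{m+i}{L+1}\ \ge\ P(x\ge i)P(y\ge j).$$

The middle inequality uses $3^{-i}(m+i)\le3^{-i}(1+i)m\le\frac23m$. The last uses $P(r\ge j)=(m+i)/(L+1)$. Thus $\delta\le3^{-L-1}$.

Now give each action $i\in\{0,\dots,L\}$ the payoff

$$u(i,y)=\tfrac12\big[1+P(y>L-i)-\mathbf 1\{y>L-i\}\big].$$

Every action has mean payoff $1/2$. Under every $H\in\Theta$ we have $y\le L-x$ almost surely, so choosing action $x$ gains $\frac12\Pi(x+y>L)$. Keeping only the event $x+y=L+1$ gives

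$$V\ \ge\ \frac12\cdot\frac49\,3^{-L-1}\sum_{i=1}^L\frac{i(L+1-i)}{(L+1)^2}\ \ge\ \frac{L\,3^{-L-1}}{27}.$$

In particular $\delta>0$, by the upper bound already proved. Finally,

$$\delta\log_2(1/\delta)\ \le\ 3^{-L-1}(L+1)\log_23\ \le\ 90\,V. \qquad\square$$

**Proof of Corollary 1.** The first three statements are equivalent by Theorems 1 and 2. A regular dichotomized study satisfies the hypotheses of the cited theorem of Obradović and Ziegler (2024), and its reference is imperfect. It therefore exhibits a dilation exactly when it permits independence.

Inequality (1) holds automatically when one of the three indicators is almost surely constant. By Theorem 1, applied to its two TP$_2$ tables, a dichotomized study thus permits independence exactly when (1) holds at its own cutoffs. Statement 4 is consequently equivalent to $\delta=0$. $\square$

## B Proofs for Sections 3 to 5

**Proof of Proposition 1.** By Sklar's theorem, we may write $t$ and $r$ as quantile transforms of possibly dependent uniform variables $U,U'$. The events $\{t\le a,r\le c\}$ and $\{t\le a,r>c\}$ then take the forms $\{U\le v,U'\le v'\}$ and $\{U\le v,U'>v'\}$.

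Each such event lies between two events of the same form with $v,v'\in\{0,1/n,\dots,1\}$ whose probabilities differ by at most $2/n$. At most $2n^2$ of these grid events have positive probability. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$, the measures $\hat P$ and $P_1$ differ by at most $\eta_n$ on all events of both forms.

In that case $P_2\in\mathcal S_n$. Moreover, with $\pi=P_2(y>b)$, the random part of the expression defining $\hat\delta(P_2)$ is

$$\pi\hat P(t\le a,r\le c)-(1-\pi)\hat P(t\le a,r>c).$$

Hence $|\hat\delta(P_2)-\delta|\le\eta_n$, and so $\delta_L\le\delta\le\delta_U$. The bounds on $V$ follow from Theorem 2, since $x\log_2(1/x)$ increases on $[0,1/4]$. $\square$

**Proof of Corollaries 2 and 3.** For Corollary 2, call the variables $\xi_1,\xi_2,\xi_3$ and set $(t,r,y)=(\xi_1,-\xi_2,\xi_3)$. Both links are TP$_2$, and the prescribed distribution of $(t,y)$ is RR$_2$. After taking one-sided limits in the middle cutoff, the condition of Theorem 1 reads

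$$F_1(a)-F_{13}(a,c)\ \le\ F_{12}(a,b)+1-F_2(b)-F_3(c)+F_{23}(b,c),$$

which is the stated inequality. Corollary 3 is Theorem 1 with $(t,r,y)=(\xi_1,\omega,\xi_2)$ and $G=\Pi$. $\square$

**Proof of Proposition 2.** *Part 1.* For finite variables, apply Lemma A2 to the smoothed links with $\lambda=1$ and $G(t,y)=e^{-ty/\varepsilon}$. By (5), $\Delta\ell\ge1/(2\varepsilon)$. Then (6) gives $0\le B^\varepsilon-d_{H^\varepsilon}\le2\varepsilon\log|X|$ at every interior cutoff pair. At boundary pairs, miss probabilities are fixed by the marginals and equal $B^\varepsilon$ by Lemma A1. A subsequential limit proves the claim.

For general variables, take $H_n\in\Theta_n$ with $d_{H_n}=B_n$, and a limit $H\in\Theta$ from (9). Since $C$ contains no atoms, $d_H\ge B$ on $C^2$. Moving either cutoff changes $B$ and $d_H$ by at most the marginal probability of the interval crossed, so both functions are right-continuous. Thus $d_H\ge B$ everywhere, and (2) gives equality.

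*Part 2.* Let $H'$ have marginals $p_0,p_k$ and satisfy $d_{H'}\le B$. For finite variables, take $H^\varepsilon$ and $\ell^\varepsilon$ from the proof of Lemma A4. By (3), (5) and (6),

$$\mathcal I(H^\varepsilon)=\mathbb E_{H^\varepsilon}\ell^\varepsilon\ \le\ \mathbb E_{H'}\ell^\varepsilon+\varepsilon\log|X|=\mathcal I(H')-\mathrm{KL}(H'\Vert H^\varepsilon)+\varepsilon\log|X| .$$

Hence $\mathcal I(H^*)\le\mathcal I(H')$.

For general variables, this and the data processing inequality give $\mathrm{KL}(H_n^*\Vert\Pi_n)\le\mathrm{KL}(H'_n\Vert\Pi_n)\le\mathcal I(H')$. Relative entropy is jointly lower semicontinuous under weak convergence. A limit $H^*\in\Theta$ from (9) therefore satisfies $\mathcal I(H^*)\le\mathcal I(H')$ for every such $H'$. By (2), every element of $\Theta$ is such an $H'$, so $H^*$ attains both minima. $\square$

## References

Araújo, M., M. T. Quintino, C. Budroni, M. Terra Cunha, and A. Cabello (2013): "All noncontextuality inequalities for the n-cycle scenario," *Physical Review A*, 88, 022118.

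Barrett, W., C. R. Johnson, and P. Tarazaga (1993): "The real positive definite completion problem for a simple cycle," *Linear Algebra and its Applications*, 192, 3–31.

Bass, J. (1955): "Sur la compatibilité des fonctions de répartition," *Comptes Rendus de l'Académie des Sciences*, 240, 839–841.

Berrett, T. B. and R. J. Samworth (2023): "Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility," *Annals of Statistics*, 51, 2170–2193.

Csiszár, I. (1975): "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, 3, 146–158.

Dall'Aglio, G. (1959): "Sulla compatibilità delle funzioni di ripartizione doppia," *Rendiconti di Matematica*, 18, 385–413.

Defant, C. (2025): "Permutons from Demazure products," arXiv:2505.15630.

De Loera, J. A. and S. Onn (2006): "All linear and integer programs are slim 3-way transportation programs," *SIAM Journal on Optimization*, 17, 806–821.

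Durante, F., E. P. Klement, and J. J. Quesada-Molina (2007): "Copulas: compatibility and Fréchet classes," arXiv:0711.2409.

Fine, A. (1982): "Hidden variables, joint probability, and the Bell inequalities," *Physical Review Letters*, 48, 291–295.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp (1991): "Existence of probability measures with given marginals," *Annals of Probability*, 19, 1781–1797.

He, K., F. Sandomirskiy, and O. Tamuz (2026): "Private private information," *Journal of Political Economy*; arXiv:2112.14356.

Joe, H. (1997): *Multivariate Models and Dependence Concepts*, Chapman & Hall.

Karlin, S. (1968): *Total Positivity*, Stanford University Press.

Kellerer, H. G. (1961): "Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen," *Mathematische Annalen*, 144, 323–344.

Lauritzen, S., C. Uhler, and P. Zwiernik (2021): "Total positivity in exponential families with application to binary variables," *Annals of Statistics*, 49, 1436–1459.

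Obradović, F. (2024): "Measuring diagnostic test performance using imperfect reference tests: A partial identification approach," *Journal of Econometrics*, 244, 105842.

Obradović, F. and G. Ziegler (2024): "Binary classifiers as dilations," working paper, November 7.

——— (2026): "Knowing less after a diagnostic test: Dilation in clinical decision-making," arXiv:2611.20209.

Pflueger, N. (2022): "An extended Demazure product on integer permutations via min-plus matrix multiplication," arXiv:2206.14227.

Seidenfeld, T. and L. Wasserman (1993): "Dilation for sets of probabilities," *Annals of Statistics*, 21, 1139–1154.

Tiskin, A. (2015): "Fast distance multiplication of unit-Monge matrices," *Algorithmica*, 71, 859–888.

Yang, F. and K. H. Yang (2025): "Multidimensional monotonicity and economic applications," arXiv:2502.18876.
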